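# Exact Information Limits of Neural Controlled Differential Equations Beyond Point Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural controlled differential equation (Neural CDE) responds to a whole continuous path but receives only finitely many numbers about it. For point observations, Gusev, Romanenkova and Zaytsev proved that the worst-case ambiguity of the output has order $N^{-1}$ under a speed bound and $N^{-2}$ under an additional acceleration bound. We determine how far these limits can be improved with $n$ arbitrary linear measurements. For the signed-area CDE with bounded speed, we compute the exact nonadaptive radius for every $n$ and the exact adaptive radius for every odd $n$. No fixed linear design saves more than one point sample, whereas adaptive designs halve the radius. Under bounded acceleration, the rate improves to $n^{-3}$ and no further, and adaptivity gains exactly a factor of eight in the limit. The rates $n^{-1}$ and $n^{-3}$ hold in every input dimension for every smooth CDE whose output is not a function of the endpoint. We also identify the adaptive leading constant of each such CDE up to an absolute factor. The lower bounds use an odd map from polynomials to pairs of Blaschke products with complementary degrees.

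## 1. Introduction

Neural CDEs treat a time series as a continuous path that drives a learned dynamical system (Kidger et al., 2020). Many paths agree with any finite record, and their outputs differ. Gusev et al. (2026) quantified this ambiguity for planar drivers observed at $N$ adaptively chosen times. For nondegenerate CDEs, they obtained the minimax rate $N^{-1}$ when the speed is at most $L$, and $N^{-2}$ when the acceleration is also at most $M$. For the CDE that computes signed area on $[0,T]$, they found the exact bounded-speed radius $L^2T^2/(2\pi N)$ and showed that adaptivity does not reduce it.

Point values are only one way to record a signal. Sensors average over windows and read different channels at different times. Linear encoders store Fourier coefficients, polynomial moments or filter states. All of these are linear measurements, and it is natural to ask which of the limits above belong to the CDE and which belong to point sampling.

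The existing lower bounds cannot answer this question. They bend the driver between queried times, and an integrating sensor detects such a change. Counting dimensions produces undetected combinations of low frequencies, but rescaling them to satisfy a pointwise speed bound loses area. A sharp bound needs indistinguishable paths that move at full speed.

We construct such paths and obtain the following results.

- **Indistinguishable drivers.** Any $2k+1$ linear measurements agree on two unit-speed paths that turn in opposite directions and make at most $k+1$ turns in total.
- **Exact radii for signed area.** With bounded speed, point sampling is within one sample of the best fixed linear design. The adaptive radius is exactly $L^2T^2/(2\pi n)$ for odd $n$.
- **Minimax limits for general CDEs.** Linear measurements cannot improve the bounded-speed rate. They improve the bounded-acceleration rate by exactly one power. In both classes, an explicit bracket functional determines the adaptive constant up to an absolute factor.

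Table 1 gives the resulting picture for signed area.

| Driver class | Point values (Gusev et al.) | Fixed linear | Adaptive linear |
|---|---|---|---|
| Bounded speed | $\dfrac{L^2T^2}{\pi n}$ | $\dfrac{L^2T^2}{\pi n}$ | $\dfrac{L^2T^2}{2\pi n}$ |
| Bounded speed and acceleration | $\Theta(n^{-2})$ | $\dfrac{4M^2T^4}{\pi^3n^3}$ | $\dfrac{M^2T^4}{2\pi^3n^3}$ |

*Table 1. Leading terms of the minimax radius of the area CDE with $n$ real readings. A planar point value counts as two readings.*

## 2. Related Work

**Neural CDEs and sparse observations.** The closest work is Gusev et al. (2026). We use their driver classes, their radius criterion and their area example. The use of transported Lie brackets to quantify ambiguity is also theirs, and our first-variation formula is the standard extension of their Lemma F.4 to curved reference paths. Walker et al. (2026) study encodings of irregular and asynchronous data for Log-NCDEs. Directly observed areas, which such models can use, are nonlinear measurements and lie outside our setting.

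**Area from linear information.** For Brownian motion, Clark and Cameron (1980) and Dickinson (2007) proved mean-square lower bounds for approximating Lévy area from increments and from Gaussian linear functionals, respectively. Foster and Habermann (2023) compare the constants of Fourier and polynomial approximations. The parabolic interpolant in Proposition 5.6 is the one used for Brownian paths by Foster et al. (2020). These are average-case results, while ours are worst-case results under pointwise derivative bounds.

**Optimal recovery and widths.** Babenko and Rudenko (1991) studied the recovery of bilinear functionals from linear information. Borsuk's theorem is a classical source of lower bounds for widths (Pinkus, 1985). The idea of applying it to a sphere of finite Blaschke products is due to Fisher and Micchelli (1980), who treated bounded analytic functions. We use Blaschke products as velocities and accelerations, and bound their areas through the Fourier formula for the degree (see Brezis, 2006). For fixed designs we need a further step, which couples two Blaschke products of complementary degrees over a single sphere.

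**Adaptive measurement.** On a convex symmetric class, adaptivity improves the deterministic error of a linear problem by at most a factor of two (see Krieg et al., 2024). Signed area is quadratic, and we show that its gain can equal eight. Our upper bounds combine Fourier truncation with two known devices: adjoint correction (Pierce and Giles, 2000) and the adaptive bisection of Birman and Solomyak (1967).

## 3. Problem Formulation

**Controlled dynamics.** Let $d\ge2$, $V_1,\dots,V_d\in C_b^4(\mathbb R^m;\mathbb R^m)$ and $g\in C_b^2(\mathbb R^m;\mathbb R)$. A Lipschitz driver $X:[0,T]\to\mathbb R^d$ determines
$$
\mathrm dZ_t=\sum_{j=1}^dV_j(Z_t)\,\mathrm dX_t^j,\qquad Z_0=z_0,\qquad F(X)=g(Z_T).
$$
For $L,M>0$, the two driver classes are
$$
\mathcal C_1=\{X\in W^{1,\infty}:X_0=0,\ \|\dot X\|_\infty\le L\},\qquad
\mathcal C_2=\{X\in\mathcal C_1\cap W^{2,\infty}:\|\ddot X\|_\infty\le M\}.
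$$
Vector norms are Euclidean and matrix norms are operator norms. For the class $\mathcal C_r$, we write $s=2r-1$ and let $B$ denote the bound on $X^{(r)}$. Thus $(s,B)=(1,L)$ for $r=1$ and $(s,B)=(3,M)$ for $r=2$.

The area CDE has $d=2$, $z_0=0$, $V_1(z)=(1,0,-z_2/2)$, $V_2(z)=(0,1,z_1/2)$ and $g(z)=z_3$. Its output is
$$
A(X)=\frac12\int_0^T(X^1\,\mathrm dX^2-X^2\,\mathrm dX^1).
$$
In this and later examples, unbounded coefficients are cut off outside a neighborhood of the reachable set.

**Linear measurements.** A measurement on $\mathcal C_r$ is a real functional
$$
\ell(X)=\int_0^T\varphi_t^\top X_t^{(r)}\,\mathrm dt+c^\top X_0^{(r-1)},\qquad \varphi\in L^1([0,T];\mathbb R^d),\quad c\in\mathbb R^d.
$$
This includes the integral of any channel against a finite signed measure, and hence point values, window averages and Fourier coefficients. For $r=2$, it also includes point values of the velocity.

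**Information radii.** A deterministic policy takes at most $n$ measurements, each of which may depend on the earlier readings. Write $Y\sim X$ if the policy produces the same transcript on both drivers. With $\operatorname{rad}E=(\sup E-\inf E)/2$, define
$$
\mathfrak R_n^{\mathrm{ad}}(F;\mathcal C_r)=\inf_{\text{policies}}\ \sup_{X\in\mathcal C_r}\operatorname{rad}\{F(Y):Y\in\mathcal C_r,\ Y\sim X\}.
$$
Restricting the infimum to measurements chosen in advance defines $\mathfrak R_n^{\mathrm{fix}}\ge\mathfrak R_n^{\mathrm{ad}}$. The worst-case error of any estimator based on the transcript bounds the radius of the policy from above.

We write $\mathfrak R_N^{\mathrm{pt}}$ for the radius of Gusev et al. with $N$ observation intervals. Their policies read $N$ planar points other than the origin, which costs $n=2N$ measurements here.

## 4. Geometry of Indistinguishable Drivers

Identify the plane with $\mathbb C$ and work on $[0,1]$. The functions $\psi_\mu(t)=e^{2\pi\mathrm i\mu t}$, $\mu\in\mathbb Z+\frac12$, form an orthonormal basis of $L^2$. Let $u_\mu$ be the coefficients of $u$ in this basis. The centered primitive
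$$
\mathcal Iu(t)=\int_0^tu-\frac12\int_0^1u
$$
satisfies $\mathcal I\psi_\mu=\psi_\mu/(2\pi\mathrm i\mu)$. For $\gamma=\mathcal I^ru$, Parseval's identity therefore gives
$$
\mathcal A_r(u):=\frac12\operatorname{Im}\int_0^1\overline\gamma\,\dot\gamma\,\mathrm dt=\frac12\sum_\mu\frac{|u_\mu|^2}{(2\pi\mu)^s}.\tag{1}
$$
If $X_t=\int_0^tu$, then $X=\mathcal Iu+X_1/2$. The constant contributes no area, since $\operatorname{Im}(\overline{X_1}X_1)=0$. Hence $A(X)=\mathcal A_1(\dot X)$.

Large positive area thus requires low positive frequencies, and large negative area requires low negative ones. The next theorem provides both without changing the modulus of $u$. A *test* is a real functional $u\mapsto\operatorname{Re}\int_0^1\overline\varphi u$ with $\varphi\in L^1([0,1];\mathbb C)$.

**Theorem 4.1 (Counter-rotating pairs).** *Let $k\ge0$, and let $\Lambda^+$ and $\Lambda^-$ each be a list of $2k+1$ tests. There are functions $u^+,u^-$ with $|u^\pm|=1$, and integers $\nu^\pm\ge0$ with $\nu^++\nu^-\le k$, such that*
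$$
\Lambda^+u^+=\Lambda^-u^-,\qquad \pm\mathcal A_r(u^\pm)\ge\frac1{2\pi^s(2\nu^\pm+1)^s}\quad(r=1,2).\tag{2}
$$

The functions $u^+$ and $u^-$ make $\nu^++\frac12$ counterclockwise and $\nu^-+\frac12$ clockwise turns. Both come from one polynomial of degree at most $k$. Its zeros inside the unit circle generate the turns of $u^+$, and its zeros outside generate those of $u^-$. A zero crossing the circle transfers one turn between the paths, continuously in $L^1$ and without loss of speed. Appendix A contains the proof.

Taking $\Lambda^-=0$, and then $\Lambda^+=0$, gives a second form. For any list $\Lambda$ of at most $2k+1$ tests, there are $u^\pm$ with
$$
|u^\pm|=1,\qquad\Lambda u^\pm=0,\qquad\pm\mathcal A_r(u^\pm)\ge\frac1{2\pi^s(2k+1)^s}.\tag{3}
$$
These two forms explain the gain from adaptivity. Against a fixed design, the two paths need only agree with each other, so they share the $k$ turns. Against an adaptive policy, we make each of them reproduce a prescribed transcript, and each may need all $k$ turns.

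## 5. Minimax Limits of Linear Observation

### 5.1 Exact radii for the area CDE

**Theorem 5.1 (Exact bounded-speed radii).** *For every $n\ge0$, with $k=\lfloor n/2\rfloor$,*
$$
\mathfrak R_n^{\mathrm{fix}}(A;\mathcal C_1)=\frac{L^2T^2}{4\pi}\left(\frac1{2\lfloor k/2\rfloor+1}+\frac1{2\lceil k/2\rceil+1}\right).
$$
*For every odd $n$,*
$$
\mathfrak R_n^{\mathrm{ad}}(A;\mathcal C_1)=\frac{L^2T^2}{2\pi n}.
$$
*The adaptive radius is attained by a policy in which only the last measurement is adaptive.*

The proof is in Appendix B. Proposition 5.3 of Gusev et al. states that $\mathfrak R_N^{\mathrm{pt}}=L^2T^2/(2\pi N)$ for this problem. Consequently,
$$
\mathfrak R_{N+1}^{\mathrm{pt}}\le\mathfrak R_{2N}^{\mathrm{fix}}<\mathfrak R_N^{\mathrm{pt}},
$$
with equality on the left for even $N$. One extra point sample is therefore worth at least as much as replacing all samples by the best fixed linear sensors. An adaptive policy, in contrast, matches $N$ planar samples with $N$ real readings when $N$ is odd.

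### 5.2 Information limits for general CDEs

Along a driver $X$, let the adjoint solve
$$
\dot\lambda_t=-\sum_jDV_j(Z_t)^\top\lambda_t\,\dot X_t^j,\qquad\lambda_T=\nabla g(Z_T).
$$
With $[V,W]=DW\,V-DV\,W$, the transported brackets form the skew matrix
$$
\Omega_X(t)_{jk}=\lambda_t^\top[V_j,V_k](Z_t).
$$
Every real skew matrix has a normal form with $\omega_j>0$ and orthonormal vectors $e_1,f_1,e_2,f_2,\dots$. We use it to define a size $\sigma$:
$$
\Omega=\sum_j\omega_j(e_jf_j^\top-f_je_j^\top),\qquad\sigma(\Omega)=\Big(\sum_j\omega_j^{1/s}\Big)^s.\tag{4}
$$
For $d=2$, this is $|\Omega_{12}|$, the sensitivity used by Gusev et al.

A driver that uses much of its derivative bound leaves little room for hidden oscillation. For $|a|\le B$, put $\varepsilon=1-|a|/B$. Let $D(a)$ multiply by $\varepsilon$ in the direction of $a$ and by $\sqrt\varepsilon$ in the orthogonal directions, with $D(0)=I$. Set $D_X(t)=D(X_t^{(r)})$ and
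$$
\Gamma=\sup_{X\in\mathcal C_r}\Big(\int_0^T\sigma(D_X\Omega_XD_X)^{\frac1{2r}}\,\mathrm dt\Big)^{2r},\qquad
\overline\Gamma=\sup_{X\in\mathcal C_r}\Big(\int_0^T\sigma(\Omega_X)^{\frac1{2r}}\,\mathrm dt\Big)^{2r},\qquad
\kappa=\frac{B^2}{2\pi^s}.
$$

**Theorem 5.2 (Lower bounds).** *For $r=1,2$ and every CDE of Section 3,*
$$
\liminf_{n\to\infty}n^s\mathfrak R_n^{\mathrm{ad}}(F;\mathcal C_r)\ge\kappa\Gamma,\qquad
\liminf_{n\to\infty}n^s\mathfrak R_n^{\mathrm{fix}}(F;\mathcal C_r)\ge2^s\kappa\Gamma.
$$

The proof, in Appendix D, cuts the curves of Theorem 4.1 into closed loops and inserts them along a reference driver.

**Theorem 5.3 (Upper bounds).** *In the same setting, with the absolute constant $C_0=8(22\pi)^3$,*
$$
\limsup_{n\to\infty}n^s\mathfrak R_n^{\mathrm{ad}}(F;\mathcal C_r)\le\kappa\min\{\overline\Gamma,C_0\Gamma\},
$$
$$
\limsup_{n\to\infty}n^s\mathfrak R_n^{\mathrm{fix}}(F;\mathcal C_r)\le\kappa\,(dT)^s\sup_{X\in\mathcal C_r}\int_0^T\|\Omega_X\|\,\mathrm dt.
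$$

Thus $\kappa\Gamma$ is the adaptive constant up to a factor independent of the CDE, the dimensions and $L,M,T$. Appendix E proves this theorem and the next two corollaries.

**Corollary 5.4 (Rates).** *Either $F(X)$ depends only on $X_T$ for $X\in\mathcal C_r$, or both radii are $\Theta(n^{-(2r-1)})$.*

**Corollary 5.5 (Sharp constants).** *Let $\sigma_0$ be the value of $\sigma(\Omega_X(t))$ for the zero driver. Suppose that $\sigma(\Omega_X(t))\le\sigma_0$ for all $X\in\mathcal C_r$ and all $t$. Then*
$$
n^s\mathfrak R_n^{\mathrm{ad}}(F;\mathcal C_r)\longrightarrow\frac{\sigma_0B^2T^{2r}}{2\pi^s}.
$$
*If $d=2$, then $n^s\mathfrak R_n^{\mathrm{fix}}(F;\mathcal C_r)$ converges to $2^s$ times this limit.*

**Sharp examples.** The area CDE has $(\Omega_X)_{12}\equiv1$, which completes Table 1. A weighted area $\frac12\int X^\top\Omega\,\mathrm dX$ in any dimension has $\Omega_X\equiv\Omega$.

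The corollary also covers a driven spin, with $V_j(z)=\mathbf e_j\times z$ for $j=1,2$, $z_0=\mathbf e_1$ and $g(z)=z_2$. Here $[V_1,V_2](z)=-\mathbf e_3\times z$ and $|Z_t|=|\lambda_t|=1$. The sensitivity is therefore at most one, with equality for the zero driver.

**A simple design for bounded acceleration.** The rate $n^{-3}$ can be reached without knowing the CDE.

**Proposition 5.6 (Window averages).** *On each of $K$ equal gaps, let $\widetilde X$ be the quadratic polynomial with the same endpoint values and the same mean as $X$. This requires $2dK$ fixed measurements, and*
$$
\sup_{X\in\mathcal C_2}|F(X)-F(\widetilde X)|=O(K^{-3}).
$$

The proof is in Appendix C. By Corollary 5.4, no linear policy achieves a better order unless the endpoint already determines the output.

## 6. Discussion and Limitations

The two point-sampling rates have different origins. With bounded speed, the ambiguity comes from the area of small loops. This area is quadratic in the unobserved part of the driver, and linear measurements cannot remove it. With bounded acceleration, the leading ambiguity of a point record is linear in the unobserved part. Window averages remove that term and leave the smaller quadratic one.

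Our policies are deterministic and their readings are exact. The adaptive policies revisit the signal after earlier readings, so they require a stored or repeatable driver. The design of Proposition 5.6 needs only one pass.

For even $n\ge2$, Theorem 5.1 and monotonicity place the adaptive area radius between $L^2T^2/(2\pi(n+1))$ and $L^2T^2/(2\pi(n-1))$, but we do not determine it. For a general CDE, the adaptive constant is identified only up to the unoptimized factor $C_0$, and the two bounds on the fixed-design constant need not agree.

## 7. Conclusion

Under a speed bound, the point-sampling rate for Neural CDEs is also the best rate for linear measurements. For signed area, even its leading constant is optimal among fixed designs, and adaptivity halves that constant. Under an acceleration bound, linear measurements improve the rate from second to third order, and third order is optimal.

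## Appendix A. Proof of the Counter-Rotating Pair Theorem

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$. For nonzero $p(z)=c\prod_l(z-a_l)$, let $\nu(p)$ count the zeros in the open unit disc. Define
$$
O_p(z)=|c|\prod_{|a_l|<1}(1-\overline{a_l}z)\prod_{|a_l|\ge1}|a_l|\Big(1-\frac z{a_l}\Big).
$$
Then $O_p\in\mathcal P_k$ has no zero in the open disc, $O_p(0)>0$, and $|O_p|=|p|$ on the unit circle. After cancellation,
$$
\Theta_p:=\frac p{O_p}=\zeta\prod_{|a_l|<1}\frac{z-a_l}{1-\overline{a_l}z},\qquad|\zeta|=1.
$$
This finite Blaschke product is analytic near the closed disc and has modulus one on the circle.

**Lemma A.1 (Oddness and continuity).** *We have $\Theta_{-p}=-\Theta_p$. If $p_j\to p\ne0$ in $\mathcal P_k$, then $\Theta_{p_j}(z)\to\Theta_p(z)$ at every point of the circle where $p(z)\ne0$.*

*Proof.* Oddness follows from $O_{-p}=O_p$. The polynomials $O_{p_j}$ are uniformly bounded on the circle, so they form a bounded sequence in $\mathcal P_k$. Let $O$ be a subsequential limit. Then $|O|=|p|$ on the circle, so $O\not\equiv0$. By Hurwitz's theorem, $O$ has no zero in the open disc, and hence $O(0)>0$.

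The rational function $O/O_p$ has modulus one at all but finitely many points of the circle. It therefore has no zeros or poles there, and it has none in the open disc. The maximum principle, applied to it and to its reciprocal, shows that it is a constant of modulus one. Its value at zero is positive, so $O=O_p$. Thus $O_{p_j}\to O_p$, which gives the claim. ∎

**Lemma A.2 (Area and degree).** *Let $u_p(t)=e^{\pi\mathrm it}\Theta_p(e^{2\pi\mathrm it})$. Then*
$$
\mathcal A_r(u_p)=-\mathcal A_r(\overline{u_p})\ge\frac1{2\pi^s(2\nu(p)+1)^s}.
$$

*Proof.* Write $\Theta_p=\sum_{j\ge0}b_jz^j$. On the circle, $\overline{\Theta_p}=1/\Theta_p$. Parseval's identity and the argument principle give
$$
\sum_j|b_j|^2=1,\qquad\sum_jj|b_j|^2=\frac1{2\pi\mathrm i}\oint\frac{\Theta_p'}{\Theta_p}\,\mathrm dz=\nu(p).
$$
Since $u_p=\sum_jb_j\psi_{j+1/2}$, formula (1) and Jensen's inequality yield
$$
\mathcal A_r(u_p)=\frac1{2\pi^s}\sum_j\frac{|b_j|^2}{(2j+1)^s}\ge\frac1{2\pi^s(2\nu(p)+1)^s}.
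$$
Conjugation reverses all frequencies. It reverses the sign of (1) because $s$ is odd. ∎

*Proof of Theorem 4.1.* Define the reflected polynomial
$$
p^*(z)=z^k\,\overline{p(1/\overline z)}=\overline c\,z^{k-\deg p}\prod_l(1-\overline{a_l}z).
$$
The map $p\mapsto p^*$ is a real-linear bijection of $\mathcal P_k$, and
$$
\nu(p^*)=k-\deg p+\#\{l:|a_l|>1\}\le k-\nu(p).
$$
The unit sphere of $\mathcal P_k$ is $S^{2k+1}$. By Lemma A.1 and dominated convergence,
$$
p\longmapsto\Lambda^+u_p-\Lambda^-\overline{u_{p^*}}
$$
is an odd continuous map from this sphere to $\mathbb R^{2k+1}$. By the Borsuk–Ulam theorem, it vanishes at some $p$. Take $u^+=u_p$, $u^-=\overline{u_{p^*}}$, $\nu^+=\nu(p)$ and $\nu^-=\nu(p^*)$. Lemma A.2 gives (2). ∎

## Appendix B. Exact Minimax Radii for the Area CDE

We prove Theorem 5.1. Rescaling time and space reduces it to $L=T=1$. Put $u=\dot X$ and $k=\lfloor n/2\rfloor$, so that $n\le2k+1$. Measurements are exactly the tests of $u$, and (1) gives
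$$
A(X)=\sum_\mu\frac{|u_\mu|^2}{4\pi\mu},\qquad\sum_\mu|u_\mu|^2\le1.\tag{5}
$$
Throughout, short lists of tests are padded with zeros.

### B.1 Fixed designs

Apply Theorem 4.1 with both lists equal to the given design. The paths $\int_0^tu^\pm$ belong to $\mathcal C_1$ and have the same readings. Half the difference of their areas is at least
$$
\frac1{4\pi}\left(\frac1{2\nu^++1}+\frac1{2\nu^-+1}\right).
$$
The function $\nu\mapsto(2\nu+1)^{-1}$ is decreasing and convex. Under $\nu^++\nu^-\le k$, the expression is therefore smallest at $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. This proves the lower bound.

For the upper bound, measure the real and imaginary parts of $u_\mu$ at the first $\lceil k/2\rceil$ positive and the first $\lfloor k/2\rfloor$ negative frequencies. This uses $2k\le n$ measurements. The unmeasured part of (5) lies in
$$
\left[-\frac1{2\pi(2\lfloor k/2\rfloor+1)},\ \frac1{2\pi(2\lceil k/2\rceil+1)}\right],
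$$
whose radius equals the lower bound.

### B.2 Adaptive policies

Let $n=2k+1$. Run a policy on the zero driver, and let $\Lambda$ list the measurements it selects. By induction over the readings, every driver with $\Lambda u=0$ produces the same transcript. By (3), two such drivers have areas at least $1/(2\pi n)$ and at most $-1/(2\pi n)$. This proves the lower bound.

For the upper bound, write $u=\xi+\mathrm i\eta$ with $\xi,\eta$ real. Since $\xi_{-\mu}=\overline{\xi_\mu}$ and $\eta_{-\mu}=\overline{\eta_\mu}$,
$$
|u_\mu|^2-|u_{-\mu}|^2=4\operatorname{Im}(\xi_\mu\overline{\eta_\mu}).
$$
Use $2k$ measurements to read $\xi_\mu$ for $0<\mu<k$. Once these numbers are known,
$$
\sum_{|\mu|<k}\frac{|u_\mu|^2}{4\pi\mu}=\sum_{0<\mu<k}\frac{\operatorname{Im}(\xi_\mu\overline{\eta_\mu})}{\pi\mu}
$$
is a single real linear functional of $\eta$. Read it with the last measurement. By (5), the remaining terms have total absolute value at most $1/(4\pi(k+\frac12))=1/(2\pi n)$. ∎

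## Appendix C. The Second-Order CDE Expansion

From now on, $C$ and the constants in $O(\cdot)$ depend only on the CDE, on $L,M,T$, and on the bounds stated in each lemma. They do not depend on the driver, the policy or the budget.

### C.1 Variation and stability

**Lemma C.1.** *Let $X,Y$ start at zero and have speed at most $L'$.*

1. *The matrix $\Omega_X$ is bounded by $C$, and $\dot\Omega_X=\sum_l\Xi_l\dot X^l$, where each $\Xi_l$ is bounded by $C$ and $C$-Lipschitz in time.*
2. $\|\Omega_X-\Omega_Y\|_\infty\le C\|X-Y\|_\infty$.
3. *If $q=Y-X$ vanishes at $T$, then*
$$
F(Y)-F(X)=\int_0^1\!\!\int_0^Tq^\top\Omega_{X+\theta q}(\dot X+\theta\dot q)\,\mathrm dt\,\mathrm d\theta.\tag{6}
$$

*Proof.* By their equations and Grönwall's inequality, $Z$ and $\lambda$ are uniformly bounded and Lipschitz in time. For every $C^1$ vector field $W$, the same equations give
$$
\frac{\mathrm d}{\mathrm dt}\,\lambda_t^\top W(Z_t)=\sum_l\lambda_t^\top[V_l,W](Z_t)\,\dot X_t^l.\tag{7}
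$$
Taking $W=[V_j,V_k]$ proves the first claim.

For the second, write
$$
Z_t^X-Z_t^Y=\sum_j\int_0^t\big(V_j(Z^X)-V_j(Z^Y)\big)\,\mathrm dX^j+\sum_j\int_0^tV_j(Z^Y)\,\mathrm d(X-Y)^j.
$$
The last integrands are bounded and Lipschitz in time. Integration by parts bounds the last sum by $C\|X-Y\|_\infty$, and Grönwall's inequality gives $\|Z^X-Z^Y\|_\infty\le C\|X-Y\|_\infty$. Apply the same splitting to
$$
\lambda_t=\nabla g(Z_T)+\sum_j\int_t^TDV_j(Z)^\top\lambda\,\mathrm dX^j.
$$
It gives $|\lambda_t^X-\lambda_t^Y|\le C\|X-Y\|_\infty+C\int_t^T|\lambda^X-\lambda^Y|$. A second use of Grönwall's inequality proves the claim.

Finally, the derivative $U$ of $Z$ in the direction $q$ solves
$$
\dot U=\sum_jDV_j(Z)U\dot X^j+\sum_jV_j(Z)\dot q^j,\qquad U_0=0.
$$
The derivative of $F$ is therefore $\lambda_T^\top U_T=\sum_j\int_0^T\lambda^\top V_j(Z)\,\dot q^j\,\mathrm dt$. Integration by parts and (7) turn this into $\int_0^Tq^\top\Omega_X\dot X\,\mathrm dt$. Applying this formula at $X+\theta q$ and integrating in $\theta$ gives (6). ∎

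Divide $[0,T]$ into $K$ gaps $I_i=[t_i,t_{i+1}]$ of length $h=T/K$.

**Lemma C.2.** *Suppose that $X_0=0$, $\|\dot X\|_\infty\le C_1$, $q_0=q_T=0$, $\|q\|_\infty\le C_1h^r$ and $\|\dot q\|_\infty\le C_1h^{r-1}$. Then*
$$
F(X+q)=F(X)+\int_0^Tq^\top\Omega_X\dot X\,\mathrm dt+\frac12\sum_i\int_{I_i}q^\top\Omega_X(t_i)\dot q\,\mathrm dt+O(h^{2r}).\tag{8}
$$

*Proof.* Replacing $\Omega_{X+\theta q}$ by $\Omega_X$ in (6) costs $O(\|q\|_\infty^2)$. Replacing $\Omega_X(t)$ by $\Omega_X(t_i)$ in the quadratic term costs $O(h\|q\|_\infty\|\dot q\|_\infty)$. Both are $O(h^{2r})$. ∎

### C.2 Gap averages

For $X\in\mathcal C_r$, let $a_i$ be the mean of $X^{(r)}$ on $I_i$. Put $\varepsilon_i=1-|a_i|/B$ and $D_i=D(a_i)$. Let $X^h$ have $r$th derivative $a_i$ on $I_i$ and the same initial derivatives of order less than $r$ as $X$.

The derivative of $X^h$ of order $r-1$ is the piecewise-linear interpolant of $X^{(r-1)}$. Consequently,
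$$
X^h\in\mathcal C_r,\qquad\|\dot X^h\|_\infty\le\|\dot X\|_\infty,\qquad\|X^h-X\|_\infty\le Ch.\tag{9}
$$

The map $D$ is continuous, and
$$
|a+BD(a)w|\le B\qquad\text{whenever }|w|\le1.\tag{10}
$$
Indeed, split $w$ into components parallel and orthogonal to $a$. Convexity of the square gives
$$
(1-\varepsilon+\varepsilon w_\parallel)^2+\varepsilon|w_\perp|^2\le1-\varepsilon+\varepsilon|w|^2\le1.
$$

The nonzero singular values of a skew matrix are the numbers $\omega_j$ in (4), each repeated twice. Hence $\sigma$ is continuous, $\|\Omega\|\le\sigma(\Omega)$, and $\sigma(P\Omega P)\le\sigma(\Omega)$ for every orthogonal projection $P$.

### C.3 Proof of Proposition 5.6

Let $X^{\mathrm{lin}}$ be the piecewise-linear interpolant, and let $\delta_i$ be the mean of $X-X^{\mathrm{lin}}$ on $I_i$. On that gap,
$$
\widetilde X_t=X_t^{\mathrm{lin}}+6h^{-2}(t-t_i)(t_{i+1}-t)\,\delta_i.
$$
The acceleration bound gives $|\dot X-\dot X^{\mathrm{lin}}|\le Mh$, $|X-X^{\mathrm{lin}}|\le Mh^2$ and $|\delta_i|\le Mh^2$. Thus $q=\widetilde X-X$ satisfies the hypotheses of Lemma C.2 with $r=2$, and the quadratic term in (8) is $O(h^3)$.

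The function $\Omega_X\dot X$ is $C$-Lipschitz, and $q$ has mean zero on every gap. The linear term is therefore also $O(h^3)$. ∎

## Appendix D. General Lower Bounds

We prove Theorem 5.2. In this appendix and the next, take $K=\lceil n^{5/6}\rceil$. For $r=1,2$,
$$
K=o(n),\qquad h^{2r}=o(n^{-s}).\tag{11}
$$

### D.1 The reference driver

Write $H(X)=\int_0^T\sigma(D_X\Omega_XD_X)^{1/(2r)}\,\mathrm dt$. Lemma C.1 and dominated convergence give $H(\theta X)\to H(X)$ as $\theta\uparrow1$. It therefore suffices to prove both bounds with $H(X)^{2r}$ in place of $\Gamma$, for a fixed $X\in\mathcal C_r$ with $\|\dot X\|_\infty<L$ and $H(X)>0$.

Use $X^h$ as the reference driver, and set
$$
\Omega_i=\Omega_{X^h}(t_i),\qquad\sigma_i=\sigma(D_i\Omega_iD_i),\qquad H=\sum_ih\,\sigma_i^{1/(2r)}.
$$
The gap averages converge to $X^{(r)}$ almost everywhere by Lebesgue's differentiation theorem. Together with (9), Lemma C.1 and dominated convergence, this shows that $H\to H(X)$.

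Write each $D_i\Omega_iD_i$ in the form (4), with data $\omega_{ij},e_{ij},f_{ij}$. Put $\rho_{ij}=(\omega_{ij}/\sigma_i)^{1/(2s)}$. If $\sigma_i=0$, there are no indices $j$. Otherwise, using $s+1=2r$,
$$
\sum_j\rho_{ij}^2=1,\qquad(\omega_{ij}\rho_{ij}^2)^{1/(2r)}=\rho_{ij}^2\,\sigma_i^{1/(2r)}.
$$
We can therefore partition $[0,1]$ into at most $dK/2$ intervals $J_{ij}$ of lengths
$$
|J_{ij}|=\frac hH(\omega_{ij}\rho_{ij}^2)^{1/(2r)}.\tag{12}
$$
Let $\phi_{ij}:I_i\to J_{ij}$ be the increasing affine bijection, and define $E_{ij}(x+\mathrm iy)=xe_{ij}+yf_{ij}$.

### D.2 Inserting a planar curve

For $u\in L^\infty([0,1];\mathbb C)$, define $q=q[u]$ by zero initial data and
$$
q_t^{(r)}=BD_i\sum_j\rho_{ij}E_{ij}\,u(\phi_{ij}(t)),\qquad t\in I_i.
$$
Every measurement of $q[u]$ is a test of $u$. Let $G$ be the list of the following tests:

- the real and imaginary parts of $\mathcal I^lu$, for $1\le l\le r$, at all endpoints of the intervals $J_{ij}$;
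- the linear term $\int_0^Tq[u]^\top\Omega_{X^h}\dot X^h\,\mathrm dt$.

There are at most $dK$ endpoints, so $G$ has at most $4dK+1$ entries.

**Lemma D.1.** *For all sufficiently large $n$, if $|u|\le1$ and $Gu=0$, then $X^h+q[u]\in\mathcal C_r$ and*
$$
F(X^h+q[u])=F(X^h)+B^2H^{2r}\mathcal A_r(u)+O(h^{2r}).
$$

*Proof.* Put $\gamma=\mathcal I^ru$. Its derivatives of order less than $r$ vanish at the endpoints of every $J_{ij}$. Integrating gap by gap gives
$$
q_t=BD_i\sum_j\rho_{ij}\Big(\frac h{|J_{ij}|}\Big)^rE_{ij}\,\gamma(\phi_{ij}(t)),\qquad t\in I_i.
$$
In particular, the derivatives of $q$ of order less than $r$ vanish at every $t_i$. Since $|q^{(r)}|\le B$, we obtain $|q|\le Bh^r$ and $|\dot q|\le Bh^{r-1}$.

The planes spanned by $e_{ij},f_{ij}$ are mutually orthogonal for fixed $i$, so (10) gives $|a_i+q^{(r)}|\le B$. This proves admissibility for $r=1$. For $r=2$, the speed is at most $\|\dot X\|_\infty+Mh$, which is less than $L$ for large $n$.

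The linear term in (8) vanishes because $Gu=0$. Orthogonality of the planes gives
$$
\frac12\int_{I_i}q^\top\Omega_i\dot q\,\mathrm dt
=B^2\sum_j\omega_{ij}\rho_{ij}^2\Big(\frac h{|J_{ij}|}\Big)^{2r}\,\frac12\operatorname{Im}\int_{J_{ij}}\overline\gamma\,\mathrm d\gamma.
$$
By (12), every weight $\omega_{ij}\rho_{ij}^2(h/|J_{ij}|)^{2r}$ equals $H^{2r}$. Summing over the partition gives $B^2H^{2r}\mathcal A_r(u)$. ∎

### D.3 Proof of Theorem 5.2

Take $k=\lceil n/2\rceil+4dK+1$. Then $k/n\to1/2$ and $2k+1\ge n+2(4dK+1)$.

*Adaptive policies.* Run the policy on $X^h$. Let $\Lambda u$ list the selected measurements applied to $q[u]$, and apply (3) to $(\Lambda,G)$. Both drivers $X^h+q[u^\pm]$ reproduce the transcript of $X^h$. By Lemma D.1, the radius of the policy is at least
$$
\frac{B^2H^{2r}}{2\pi^s(2k+1)^s}-Ch^{2r}.
$$

*Fixed designs.* Define $\Lambda$ in the same way. Apply Theorem 4.1 with
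$$
\Lambda^+=(\Lambda,G,0),\qquad\Lambda^-=(\Lambda,0,G).
$$
Then $Gu^\pm=0$ and $\Lambda u^+=\Lambda u^-$, so the drivers $X^h+q[u^\pm]$ are admissible and have equal readings. Convexity gives
$$
\tfrac12\big[(2\nu^++1)^{-s}+(2\nu^-+1)^{-s}\big]\ge(\nu^++\nu^-+1)^{-s}\ge(k+1)^{-s}.
$$
The radius of the design is therefore at least
$$
\frac{B^2H^{2r}}{2\pi^s(k+1)^s}-Ch^{2r}.
$$

Neither bound depends on the policy. Multiply by $n^s$, and use (11) and $H\to H(X)$. ∎

## Appendix E. General Upper Bounds

### E.1 A coarse first stage

Measure the derivatives of $X$ of order less than $r$ at all $t_i$. This costs at most $4dK$ measurements. It determines the averages $a_i$ and the piecewise Hermite interpolant $\bar X$ of degree at most $2r-1$. Put $q=X-\bar X$. Since $\bar X$ is known, measuring $X$ is equivalent to measuring $q$.

The derivatives of $q$ of order less than $r$ vanish at the nodes. Integration by parts shows that $q^{(r)}$ is orthogonal on $I_i$ to all polynomials of degree less than $r$, including $\bar X^{(r)}-a_i$. Hence
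$$
\|q^{(r)}\|_{L^2(I_i)}^2\le\int_{I_i}|X^{(r)}-a_i|^2\,\mathrm dt\le(B^2-|a_i|^2)h\le B^2h\min\{1,2\varepsilon_i\}.\tag{13}
$$
It follows that $|q^{(r-1)}|\le Bh$ and $|q|\le Bh^r$. For $r=1$, we also have $|\dot q|\le2B$ directly. Lemma C.2 now gives
$$
F(X)=F(\bar X)+\int_0^Tq^\top\Omega_{\bar X}\dot{\bar X}\,\mathrm dt+\sum_iQ_i+O(h^{2r}),\qquad Q_i=\frac12\int_{I_i}q^\top\Omega_i\dot q\,\mathrm dt.\tag{14}
$$
In this appendix, $\Omega_i=\Omega_{\bar X}(t_i)$, which is known after the first stage.

Let $\Pi_k$ project onto trigonometric polynomials of period $h$ and degree at most $k$ on $I_i$. Components $x,y$ of $q$ in any directions extend periodically with $r$ derivatives in $L^2$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\Big|\int_{I_i}(x-\Pi_kx)\,\dot y\,\mathrm dt\Big|\le\Big(\frac h{2\pi(k+1)}\Big)^s\|x^{(r)}\|_{L^2(I_i)}\|y^{(r)}\|_{L^2(I_i)}.\tag{15}
$$

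### E.2 Linearizing one gap

**Lemma E.1.** *Let $b>0$. After the first stage, each of the following procedures selects a linear measurement $\ell_i$ from its readings.*

*(a) A procedure with at most $2b+d$ measurements achieves*
$$
|Q_i-\ell_i(q)|\le\frac{\sigma(\Omega_i)}2\Big(\frac h{2\pi b}\Big)^s\|q^{(r)}\|_{L^2(I_i)}^2.
$$
*The same holds with any known skew matrix in place of $\Omega_i$.*

*(b) A procedure with at most $22b+d+20$ measurements achieves*
$$
|Q_i-\ell_i(q)|\le4B^2h^{2r}b^{-s}\,\sigma(D_i\Omega_iD_i).
$$

*Proof of (a).* Use the normal form (4) of $\Omega_i$, and put $x_j=e_j^\top q$ and $y_j=f_j^\top q$. Integration by parts gives $Q_i=\sum_j\omega_j\int_{I_i}x_j\dot y_j$. Set
$$
k_j=\big\lfloor b\,(\omega_j/\sigma(\Omega_i))^{1/s}\big\rfloor.
$$
Measure $\Pi_{k_j}x_j$ for every $j$, at a total cost of $\sum_j(2k_j+1)\le2b+d$. With these functions known,
$$
\ell_i(q)=\sum_j\omega_j\int_{I_i}(\Pi_{k_j}x_j)\,\dot y_j\,\mathrm dt
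$$
is a linear measurement. We have $\omega_j(k_j+1)^{-s}\le\sigma(\Omega_i)b^{-s}$ and $\sum_j\|x_j^{(r)}\|_2\|y_j^{(r)}\|_2\le\frac12\|q^{(r)}\|_2^2$. The claim follows from (15).

*Proof of (b).* Drop the index $i$ from $a_i,\varepsilon_i,D_i,\Omega_i$. Let $e=a/|a|$, or any unit vector if $a=0$. Put $P=I-ee^\top$ and $w=-\Omega e$. Then $w\perp e$ and $\Omega=P\Omega P+ew^\top-we^\top$. With $x=e^\top q$ and $y=w^\top q$,
$$
Q_i=\frac12\int_{I_i}q^\top P\Omega P\dot q\,\mathrm dt+\int_{I_i}x\dot y\,\mathrm dt.\tag{16}
$$
Write $\widetilde\sigma=\sigma(D\Omega D)$. The identities $PD\Omega DP=\varepsilon P\Omega P$ and $D\Omega De=-\varepsilon^{3/2}w$ imply
$$
\varepsilon\,\sigma(P\Omega P)\le\widetilde\sigma,\qquad\varepsilon^{3/2}|w|\le\widetilde\sigma.\tag{17}
$$
By (a), (13) and (17), the first term of (16) can be linearized with $2b+d$ measurements and error at most $B^2h^{2r}(2\pi b)^{-s}\widetilde\sigma$.

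For the second term, put $\xi(t)=Bt^r/r!-e^\top X_t$. Its $r$th derivative is nonnegative. For $J\subset I_i$, let $W(J)=\int_J\xi^{(r)}$, so that $W(I_i)=\varepsilon Bh$. Set
$$
b_1=b+1,\qquad\alpha=2r-\tfrac32,\qquad\eta=h^\alpha W(I_i)\,b_1^{-\alpha-1}.
$$
Starting from $I_i$, bisect an interval $J$ whenever $|J|^\alpha W(J)>\eta$. One measurement per bisection determines the masses of both halves.

At depth $l$, at most $\min\{2^l,2^{-l\alpha}b_1^{\alpha+1}\}$ intervals are bisected, because their masses sum to at most $W(I_i)$. Split the sum over depths at $2^l=b_1$ and use $\alpha\ge\frac12$. The number of bisections is at most
$$
2b_1+\frac{b_1}{1-2^{-1/2}}\le6b_1.
$$
There are thus at most $7b_1$ final intervals.

On each final interval $J$, measure the $L^2(J)$ projection $S_J\xi$ onto polynomials of degree less than $r$. Bisections and projections together cost at most $20b_1$ measurements. Taylor's formula at the left endpoint of $J$ gives
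$$
\|\xi-S_J\xi\|_{L^2(J)}\le|J|^{r-1/2}W(J),\qquad
\|\dot y-S_J\dot y\|_{L^2(J)}\le|J|^{r-1}\|y^{(r)}\|_{L^2(J)}.
$$
For $r=1$, the second bound simply says that $I-S_J$ is a contraction.

The function $x+\xi=Bt^r/r!-e^\top\bar X$ is known. Hence so is the function $\widehat x$ defined on each $J$ by $\widehat x=x+\xi-S_J\xi$. Orthogonality and the stopping rule give
$$
\Big|\int_J(x-\widehat x)\dot y\Big|=\Big|\int_J(\xi-S_J\xi)(\dot y-S_J\dot y)\Big|\le\eta\,\|y^{(r)}\|_{L^2(J)}.
$$
Sum over $J$, and apply the Cauchy–Schwarz inequality, (13) and (17). Since $\alpha+\frac12=s$,
$$
\Big|\int_{I_i}(x-\widehat x)\dot y\Big|\le\eta\sqrt{7b_1}\,|w|B\sqrt{2\varepsilon h}\le\sqrt{14}\,B^2h^{2r}b^{-s}\widetilde\sigma.
$$
The integral $\int_{I_i}\widehat x\,\dot y$ is a linear measurement. Adding the two linearizations proves (b), because $\sqrt{14}+(2\pi)^{-1}<4$. ∎

### E.3 Proof of Theorem 5.3

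Put $n'=n-16dK$, so that $n'/n\to1$. The reserve $16dK$ covers the first stage, an overhead of $d+20$ measurements per gap, and one final measurement.

*Adaptive policies.* In case (a) of Lemma E.1, set $\sigma_i=\sigma(\Omega_i)$ and $c=2$. In case (b), set $\sigma_i=\sigma(D_i\Omega_iD_i)$ and $c=22$. If $\sigma_i=0$, then $\Omega_i=0$ or $\varepsilon_i=0$. In either case $Q_i=0$ by (13), and we take $\ell_i=0$. On every other gap, apply the lemma with
$$
b=\frac{n'}c\cdot\frac{h\,\sigma_i^{1/(2r)}}H,\qquad H=\sum_ih\,\sigma_i^{1/(2r)}.
$$
Use the final measurement to read
$$
\int_0^Tq^\top\Omega_{\bar X}\dot{\bar X}\,\mathrm dt+\sum_i\ell_i(q),
$$
and add $F(\bar X)$. The total cost is at most $n$. By (13), (14) and Lemma E.1, the errors in the two cases are at most
$$
\frac{B^2H^{2r}}{2(\pi n')^s}+O(h^{2r})\qquad\text{and}\qquad\frac{4\cdot22^sB^2H^{2r}}{(n')^s}+O(h^{2r}).
$$

It remains to bound $H$ uniformly in $X$. The driver $X^h$ belongs to $\mathcal C_r$ and has $D_{X^h}=D_i$ on $I_i$. By (9) and Lemma C.1, $\|\Omega_i-\Omega_{X^h}(t)\|\le Ch$ on $I_i$. The function $\sigma^{1/(2r)}$ is uniformly continuous on bounded sets. Hence $H^{2r}\le\overline\Gamma+o(1)$ in case (a) and $H^{2r}\le\Gamma+o(1)$ in case (b), uniformly in $X$. Since $4\cdot22^sB^2=8(22\pi)^s\kappa\le C_0\kappa$, the adaptive bound follows from (11).

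*Fixed designs.* Put $k=\lfloor n'/(2dK)\rfloor$. In addition to the first stage, measure in every channel and on every gap the moments of degree at most three and the Fourier coefficients of degree at most $k$. The total cost is at most $4dK+dK(2k+5)\le n$. These fixed readings determine the corresponding data of $q$.

For $r=2$, the function $\ddot{\bar X}$ is the $L^2$ projection of $\ddot X$ onto affine functions on each gap, so it is bounded by $CM$. For both values of $r$, Lemma C.1 therefore shows that $\Omega_{\bar X}$ is within $Ch^r$ of a known polynomial of degree less than $r$ on each gap. Thus $\Omega_{\bar X}\dot{\bar X}$ is within $Ch^r$ of a known polynomial of degree at most three. The moments determine the linear term of (14) up to $O(h^{2r})$.

Approximate $Q_i$ by replacing $q$ with $\Pi_kq$. Distinct frequencies do not interact in $Q_i$, so the argument for (15), together with (13), bounds the error by
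$$
\frac12\|\Omega_i\|\Big(\frac h{2\pi(k+1)}\Big)^sB^2h\le\kappa\Big(\frac{dT}{n'}\Big)^sh\,\|\Omega_i\|.
$$
Finally, $\sum_ih\|\Omega_i\|\le\int_0^T\|\Omega_X\|\,\mathrm dt+Ch$ by Lemma C.1. Summing over the gaps and using (11) proves the fixed-design bound. ∎

### E.4 Proofs of the corollaries

*Proof of Corollary 5.4.* If $\Gamma>0$, Theorems 5.2 and 5.3 give both rates. Suppose that $\Gamma=0$. For $X\in\mathcal C_r$ and $0<\theta<1$, the matrix $D_{\theta X}$ is invertible, so $\Omega_{\theta X}\equiv0$. Letting $\theta\uparrow1$ gives $\Omega_X\equiv0$ by Lemma C.1. Since $\mathcal C_r$ is convex, (6) shows that drivers with equal endpoints have equal outputs. ∎

*Proof of Corollary 5.5.* For the zero driver, $D_X=I$ and $\Omega_X$ is constant. Hence $\Gamma\ge\sigma_0T^{2r}$, while the hypothesis gives $\overline\Gamma\le\sigma_0T^{2r}$. The adaptive bounds therefore coincide.

If $d=2$, then $\|\Omega\|=\sigma(\Omega)$. The upper bound for fixed designs becomes $\kappa(2T)^s\sigma_0T=2^s\kappa\sigma_0T^{2r}$, which matches the lower bound. ∎
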